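# Support Recovery with Time-Varying Sensing Matrices: A Parseval Identity Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms can identify the paths of a sparse channel with as few radio frequency (RF) chains as there are paths, provided that the sensing matrix is redrawn at every snapshot. Park and Heath quantified this effect by bounding the limiting recovery metric of dynamic simultaneous orthogonal matching pursuit (DSOMP). By a separate argument, they showed that dynamic covariance orthogonal matching pursuit (DCOMP) does at least as well. In this paper, we obtain both results from one chain of scalar inequalities. The proof treats one path at a time and uses Parseval's identity to find the share of its score that reaches the correct index. We also determine exactly when the limiting DSOMP metric is strictly below one. We close with extensions to frames that are not tight and to random-phase combiners.

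## I. INTRODUCTION

A hybrid multiple-input-multiple-output (MIMO) receiver observes $N$ antennas through $M$ RF chains. When the channel has $L$ paths with fixed directions, estimating its spatial covariance largely amounts to finding the support shared by a sequence of sparse vectors. A fixed sensing matrix serves greedy algorithms poorly when $M$ is close to $L$, which motivates changing the matrix over time.

Joint support recovery with different sensing matrices has been studied in several settings. Baron *et al.* [2] adapted simultaneous orthogonal matching pursuit to this problem. They also showed that averaged squared correlations reveal the support for Gaussian matrices. Ramesh *et al.* [3] found the sample complexity of that statistic for matrices with independent subgaussian entries. These two analyses concern a single thresholding step. Heckel and Bölcskei [4] treated all iterations of the algorithm called DSOMP here, under local isometry conditions.

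The closest work is that of Park and Heath [1]. Their main result [1, Theorem 2] bounds the limit of the DSOMP recovery metric at every iteration and for every $M\ge L$. Its proof resembles the usual derivation of the Welch bound [5]. It computes the trace of a residual Gram matrix, evaluates the Frobenius norm of that matrix in two ways, and combines separate bounds on the diagonal and off-diagonal moments. The comparison with DCOMP [1, Theorem 4] needs a second proof, which rewrites the two limits through four expected traces and establishes two trace inequalities. We are not aware of another proof of either result.

In this paper, we prove both results at once. A path with residual energy $x$ generates a total score of exactly $x$ under either algorithm. Its own index receives $x^2$ under DSOMP and at least $x^2$ under DCOMP. Both limits are the same decreasing function of the share received, and the two theorems follow. We keep three ingredients of [1]: the law of large numbers, a trace count, and the inequality $\mathbb E[x^2]\ge(\mathbb E[x])^2$. The Gram matrix computations, the separate off-diagonal bound, and the entire second proof are no longer needed. The argument occupies (6)–(12) and uses no result of [1].

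Our notation is as follows. Matrices and vectors are bold, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The $j$-th column of $\mathbf\Phi_t$ is $\boldsymbol\phi_{t,j}$. We drop $t$ when discussing a single snapshot.

## II. SYSTEM MODEL AND PRELIMINARIES

In this section, we define the two selection rules and collect the assumptions under which they are analyzed.

### A. System model

The noiseless observations are

$$
\mathbf y_t=\mathbf\Phi_t\mathbf g_t=\sum_{i\in\mathcal S}g_{t,i}\boldsymbol\phi_{t,i},\qquad t=1,\dots,T, \tag{1}
$$

where $\mathbf\Phi_t\in\mathbb C^{M\times N}$ and the support $\mathcal S\subset\{1,\dots,N\}$ has $L\le M\le N$ elements. We take $L<N$, since otherwise no index is wrong. In a hybrid receiver with analog combiner $\mathbf W_{\mathrm{RF},t}$ and an $N\times N$ dictionary satisfying $\mathbf A\mathbf A^*=N\mathbf I$, baseband whitening gives

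$$
\mathbf\Phi_t=N^{-1/2}\left(\mathbf W_{\mathrm{RF},t}\mathbf W_{\mathrm{RF},t}^*\right)^{-1/2}\mathbf W_{\mathrm{RF},t}\mathbf A . \tag{2}
$$

The factor $N^{-1/2}$, which is absent in [1], changes neither the selections nor the metric below.

Let $\mathcal S_o\subset\mathcal S$ contain the $L_o<L$ indices already found, and put

$$
n=N-L_o,\qquad m=M-L_o,\qquad k=L-L_o .
$$

Let $\mathbf P$ be the orthogonal projection onto the span of $\{\boldsymbol\phi_i:i\in\mathcal S_o\}$, and let $\boldsymbol\psi_i=(\mathbf I-\mathbf P)\boldsymbol\phi_i$. For one observation $\mathbf y$, DSOMP and DCOMP give index $j$ the *scores*

$$
q_j^{\mathrm{(DS)}}(\mathbf y)=|\boldsymbol\phi_j^*(\mathbf I-\mathbf P)\mathbf y|^2,\qquad
q_j^{\mathrm{(DC)}}(\mathbf y)=|\boldsymbol\phi_j^*\mathbf y|^2-|\boldsymbol\phi_j^*\mathbf P\mathbf y|^2 . \tag{3}
$$

A formula without a superscript applies to either algorithm. Both scores vanish if $j\in\mathcal S_o$, and also if $\mathbf y=\boldsymbol\phi_i$ with $i\in\mathcal S_o$.

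Each algorithm starts from the empty set and runs for $L$ iterations, each time adding the index whose score summed over the snapshots is largest. The recovery metrics in [1, (20) and (25)] are

$$
\rho_T=\frac{\max_{j\notin\mathcal S}\sum_{t=1}^Tq_{t,j}(\mathbf y_t)}{\max_{j\in\mathcal S\setminus\mathcal S_o}\sum_{t=1}^Tq_{t,j}(\mathbf y_t)} . \tag{4}
$$

If the denominator is positive and $\rho_T<1$, the next index selected lies in $\mathcal S\setminus\mathcal S_o$.

### B. Preliminaries: statistical assumptions

The theorems of [1] leave their hypotheses to the surrounding text and the proofs. We state them explicitly.

**(A1)** The pairs $(\mathbf\Phi_t,\mathbf g_t)$ are independent and identically distributed (i.i.d.). The gains $g_{t,i}$, $i\in\mathcal S$, have zero mean and unit variance and are uncorrelated, and $\mathbf g_t$ is independent of $\mathbf\Phi_t$.

**(A2)** The frame is tight: $\mathbf\Phi\mathbf\Phi^*=\mathbf I$.

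**(A3)** For the algorithm considered, there are constants $\alpha$ and $\beta$ such that, for all $i,j\notin\mathcal S_o$,

$$
\mathbb E[q_j(\boldsymbol\phi_i)]=\begin{cases}\alpha,&j=i,\\ \beta,&j\ne i.\end{cases} \tag{5}
$$

Assumption (A1) justifies the time averaging in [1], and (A2) follows from (2). Assumption (A3) is the symmetry used in [1]. Appendix C of that paper takes the $\boldsymbol\psi_i^*\boldsymbol\psi_i$ to be identically distributed, and likewise the $\boldsymbol\psi_j^*\boldsymbol\psi_i$ for $j\neq i$. This implies (5), because $q_j^{\mathrm{(DS)}}(\boldsymbol\phi_i)=|\boldsymbol\psi_j^*\boldsymbol\psi_i|^2$. Appendix D uses the corresponding symmetry for DCOMP when it replaces maxima by averages.

If the columns of $\mathbf\Phi$ are exchangeable, (A3) holds for both algorithms and every $\mathcal S_o$, with constants that depend on $\mathcal S_o$ only through $L_o$. Examples are (2) with an i.i.d. complex Gaussian combiner, and any tight frame whose columns are randomly permuted, a device also considered in [4]. Section V-B shows that (A3) cannot simply be omitted.

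## III. EVALUATING THE SCORES: TWO KEY IDEAS

In this section, we first reduce the time-averaged score to the scores of individual paths. We then find how the score of one path is divided among the indices.

### A. Treating one path at a time

Given $\mathbf\Phi$, each score in (3) is a Hermitian form in $\mathbf y$. The gains are uncorrelated with unit variance, so $\mathbb E[q_j(\mathbf y)]=\sum_{i\in\mathcal S}\mathbb E[q_j(\boldsymbol\phi_i)]$. The terms with $i\in\mathcal S_o$ vanish. Since $|q_j(\mathbf y)|\le\|\mathbf g\|^2$ by (A2), the strong law of large numbers gives

$$
\frac1T\sum_{t=1}^Tq_{t,j}(\mathbf y_t)\ \longrightarrow\sum_{i\in\mathcal S\setminus\mathcal S_o}\mathbb E[q_j(\boldsymbol\phi_i)]\qquad\text{almost surely.} \tag{6}
$$

This step is standard; see also [1] and [3, Lemma 1].

### B. Applying Parseval's identity

Write $x_i=\|\boldsymbol\psi_i\|^2$ and $c_i=\|\mathbf P\boldsymbol\phi_i\|^2$, so that $\|\boldsymbol\phi_i\|^2=x_i+c_i$. Assumption (A2) says that $\sum_j|\boldsymbol\phi_j^*\mathbf v|^2=\|\mathbf v\|^2$ for every $\mathbf v$. Applying this to each term of (3), we find that path $i$ generates the same total score under both algorithms:

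$$
\sum_{j\notin\mathcal S_o}q_j(\boldsymbol\phi_i)=x_i . \tag{7}
$$

These totals add up to

$$
\sum_{i\notin\mathcal S_o}x_i=\mathrm{Tr}\big((\mathbf I-\mathbf P)\mathbf\Phi\mathbf\Phi^*\big)=M-\operatorname{rank}\mathbf P\ \ge\ m . \tag{8}
$$

The part of (7) that goes to the path's own index is read directly from (3):

$$
q_i^{\mathrm{(DS)}}(\boldsymbol\phi_i)=x_i^2,\qquad q_i^{\mathrm{(DC)}}(\boldsymbol\phi_i)=(x_i+c_i)^2-c_i^2\ \ge\ x_i^2 . \tag{9}
$$

## IV. THEORETICAL ANALYSIS OF DSOMP AND DCOMP

In this section, we combine the two ideas. The first part of the following theorem contains Theorems 2 and 4 of [1]. The other two parts make the accompanying recovery guarantee precise.

**Theorem 1.** *Suppose that (A1)–(A3) hold and that $N\ge M\ge L>L_o$.*

1) *As $T\to\infty$, both metrics in (4) converge almost surely to deterministic limits, and*

$$
\rho_\infty^{\mathrm{(DC)}}\le\rho_\infty^{\mathrm{(DS)}}\le B:=\left(1+\frac{M-N+(M-L_o)(N-L_o-1)}{(N-M)(L-L_o)}\right)^{-1}\le1, \tag{10}
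$$

*where $B$ is read as zero if $M=N$.*

2) *We have $\rho_\infty^{\mathrm{(DS)}}=1$ if and only if $M=L=L_o+1$ and $x_i=1/n$ almost surely for all $i\notin\mathcal S_o$.*

3) *Suppose that, for every proper subset $\mathcal S_o$ of $\mathcal S$, (A3) holds and the case in 2) does not occur. Then, almost surely, both algorithms return $\mathcal S$ for all sufficiently large $T$.*

*The statements about DSOMP alone require (A3) only for DSOMP.*

*Proof:* Taking expectations in (7) gives $\mathbb E[x_i]=\alpha+(n-1)\beta$ for every $i\notin\mathcal S_o$. Call this common value $p$. By (8), $p\ge m/n$. Let $\theta=\alpha/p$ be the share of a path's mean score that goes to its own index. By (9) and $\mathbb E[x_i^2]\ge p^2$,

$$
\theta^{\mathrm{(DC)}}\ \ge\ \theta^{\mathrm{(DS)}}=\frac{\mathbb E[x_i^2]}{p}\ \ge\ p\ \ge\ \frac mn\ \ge\ \frac1n . \tag{11}
$$

By (5) and (6), the average score tends to $k\beta$ for $j\notin\mathcal S$ and to $\alpha+(k-1)\beta$ for $j\in\mathcal S\setminus\mathcal S_o$. Substituting $\alpha=\theta p$ and $\beta=(1-\theta)p/(n-1)$, and cancelling the positive factor $p/(n-1)$, gives

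$$
\rho_T\ \longrightarrow\ \frac{k\beta}{\alpha+(k-1)\beta}=f(\theta),\qquad f(\theta):=\frac{k(1-\theta)}{(n-k)\theta+k-1} . \tag{12}
$$

The denominators are positive because $\theta>0$ and $n>k\ge1$. The function $f$ is strictly decreasing on $(0,\infty)$, since its derivative has numerator $-k(n-1)$. Moreover,

$$
f\!\left(\frac mn\right)=\frac{k(n-m)}{k(n-m)+n(m-1)}=B,\qquad f\!\left(\frac1n\right)=1 .
$$

Applying $f$ to (11) proves 1).

The DSOMP limit equals one exactly when the last three inequalities in (11) are equalities. This means that $x_i$ has zero variance, $p=m/n$, and $m=1$, which proves 2).

For 3), there are only finitely many proper subsets $\mathcal S_o$ of $\mathcal S$. Almost surely, for large $T$, all of them therefore give a positive denominator in (4) and $\rho_T<1$. By induction, every iteration adds a new element of $\mathcal S$. ∎

The limit (12) depends neither on the gains nor on the realized sensing matrices. For a given exchangeable ensemble, it is a function of $(N,M,L,L_o)$ alone, as in [1]. Treating all subsets at once in 3) is the usual way to handle the dependence of $\mathcal S_o$ on the data [6].

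For DSOMP, summing (7) over $i$ and using (8) recovers the Frobenius norm identity of [1]. Working with a single path avoids that computation, and it reduces the comparison of the two algorithms to the scalar inequality (9).

Part 2) concerns the last iteration when $M=L$. There $B=1$, so (10) alone does not imply recovery. The exception cannot be removed. Let $M=L=1$, and let $\sqrt N\,\mathbf\Phi$ be a row of independent uniform phases. Then (A1)–(A3) hold, but all $N$ scores coincide for every $T$.

The exception does not occur for Gaussian combiners. The matrix $\mathbf\Phi^*(\mathbf I-\mathbf P)\mathbf\Phi$ projects onto the vectors in the range of $\mathbf\Phi^*$ that vanish on $\mathcal S_o$. For a Gaussian combiner, these form a uniformly distributed $m$-dimensional subspace of $\mathbb C^n$. When $M<N$, the diagonal entry $x_i$ thus has the $\mathrm{Beta}(m,n-m)$ distribution, and $\theta^{\mathrm{(DS)}}=(m+1)/(n+1)$. In particular, $\rho_\infty^{\mathrm{(DS)}}=1/2$ when $M=L=L_o+1$.

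## V. EXTENSION TO OTHER SCENARIOS

In this section, we consider sensing matrices that need not satisfy (A2), and then ones that need not satisfy (A3). Neither extension is used in Theorem 1.

### A. Extension to frames that are not tight

If only the recovery guarantee for DSOMP is wanted, (A2) can be replaced by $\mathbb E[\|\boldsymbol\phi_i\|^4]<\infty$ for all $i$, which is enough for (6). For distinct $i,j\notin\mathcal S_o$, expanding the square gives

$$
\mathbb E\left[\|\boldsymbol\psi_i\boldsymbol\psi_i^*-\boldsymbol\psi_j\boldsymbol\psi_j^*\|_F^2\right]=2(\alpha-\beta). \tag{13}
$$

Hence $\alpha>\beta\ge0$ unless the residual columns almost surely agree up to phase. Apart from that case, $\rho_\infty^{\mathrm{(DS)}}=k\beta/(k\beta+\alpha-\beta)<1$.

### B. Extension to random-phase combiners

The design suggested in [1] gives $\mathbf W_{\mathrm{RF}}$ unit-modulus entries with independent uniform phases. Together with $\mathbf A\mathbf A^*=N\mathbf I$, this does not imply the symmetry assumed there and in (A3).

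For example, let $N=3$, $M=L=1$, and $\mathbf A=\sqrt3\,\mathrm{diag}(1,\mathbf F)$, where $\mathbf F$ is the unitary $2\times2$ Fourier matrix. The numbers $3|\phi_j|^2$ are then $1$, $1+\cos\omega$, and $1-\cos\omega$, with $\omega$ uniform. By (6), the limiting metric is $1$ for $\mathcal S=\{1\}$ and $2/3$ for $\mathcal S=\{2\}$. Without a symmetry assumption, therefore, the limit need not be a function of $(N,M,L,L_o)$.

For large arrays, the inequalities and the recovery guarantee survive whenever the dictionary has unit-modulus entries, as the Fourier dictionary does.

**Proposition 1.** *For every $M$ there is an $N_0$ with the following property. Let $N\ge N_0$, let $\mathbf A$ have unit-modulus entries, and let $\mathbf\Phi_t$ be given by (2) with random-phase combiners. Assume (A1). Then, for every $\mathcal S_o\subsetneq\mathcal S$ with $L\le M$, both metrics converge almost surely to deterministic limits that satisfy $\rho_\infty^{\mathrm{(DC)}}\le\rho_\infty^{\mathrm{(DS)}}<B\le1$. Almost surely, both algorithms return $\mathcal S$ for all sufficiently large $T$.*

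*Proof:* See the Appendix. ∎

The limits in Proposition 1 may depend on $\mathbf A$, $\mathcal S$, and $\mathcal S_o$. We do not determine whether (10) holds for this ensemble at every $N$.

## VI. CONCLUSIONS

In this paper, we derived the DSOMP bound of Park and Heath and their comparison with DCOMP from the single chain (11). Parseval's identity fixes the total score of a path, and both limiting metrics decrease with the share of that score received by the correct index. The equality case of the same chain identifies the only situation in which the limiting DSOMP metric equals one. For random-phase combiners with unit-modulus dictionaries, we showed that the bound holds without a symmetry assumption once the array is large enough.

## APPENDIX: PROOF OF PROPOSITION 1

Fix $M\ge L>L_o$, and rescale $\mathbf\Phi$ by $\sqrt N$, which leaves (4) unchanged. With $\mathbf a_\ell$ the $\ell$-th column of $\mathbf A$, we then have

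$$
\boldsymbol\phi_\ell=\left(\mathbf W_{\mathrm{RF}}\mathbf W_{\mathrm{RF}}^*/N\right)^{-1/2}\mathbf z_\ell,\qquad \mathbf z_\ell=N^{-1/2}\mathbf W_{\mathrm{RF}}\mathbf a_\ell .
$$

Let $N\to\infty$ along an arbitrary sequence of admissible dictionaries, sets $\mathcal S_o$, and distinct indices $i,j\notin\mathcal S_o$.

Stack the vectors $\mathbf z_\ell$ for $\ell\in\mathcal S_o\cup\{i,j\}$. The result is a sum of $N$ independent circularly symmetric vectors, one for each column of $\mathbf W_{\mathrm{RF}}$, each of norm $\sqrt{M(L_o+2)/N}$. Its covariance is $\mathbf I$ because $\mathbf A^*\mathbf A=N\mathbf I$. By the Lindeberg central limit theorem, these $\mathbf z_\ell$ converge jointly in distribution to independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors. So do the corresponding $\boldsymbol\phi_\ell$, because $\mathbf W_{\mathrm{RF}}\mathbf W_{\mathrm{RF}}^*/N\to\mathbf I$ in probability.

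The scores $q_i(\boldsymbol\phi_i)$ and $q_j(\boldsymbol\phi_i)$ are continuous in these columns wherever the columns indexed by $\mathcal S_o$ are linearly independent. This holds almost surely in the limit, so the scores converge in distribution.

Their means also converge. The matrix $\mathbf W=(\mathbf W_{\mathrm{RF}}\mathbf W_{\mathrm{RF}}^*)^{-1/2}\mathbf W_{\mathrm{RF}}$ has unit-norm rows, and its law is unchanged when its columns are multiplied by independent random signs $\epsilon_s$. Each entry of $\boldsymbol\phi_\ell=\mathbf W\mathbf a_\ell$ is therefore distributed as $\sum_s\epsilon_sv_s$, where $\mathbf v$ is a unit vector independent of the signs. Khintchine's inequality bounds the eighth moment of such a sum by an absolute constant. Since $|q_\ell(\boldsymbol\phi_i)|\le\|\boldsymbol\phi_\ell\|^2\|\boldsymbol\phi_i\|^2$, the scores have bounded second moments and are uniformly integrable.

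Let $\mathbf u$ and $\mathbf u'$ be independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors, and let $\mathbf R$ be an independent orthogonal projection of rank $r$. Then $\mathbb E[|\mathbf u^*\mathbf R\mathbf u'|^2]=r$ and $\mathbb E[|\mathbf u^*\mathbf R\mathbf u|^2]=r(r+1)$. Taking $\mathbf R=\mathbf I-\mathbf P$, $\mathbf I$, and $\mathbf P$ in (3), we obtain

$$
\mathbb E[q_j(\boldsymbol\phi_i)]\to m,\qquad
\mathbb E[q_i^{\mathrm{(DS)}}(\boldsymbol\phi_i)]\to m(m+1),\qquad
\mathbb E[q_i^{\mathrm{(DC)}}(\boldsymbol\phi_i)]\to m(m+2L_o+1).
$$

The sequence was arbitrary, so the convergence is uniform in $\mathbf A$, $\mathcal S_o$, $i$, and $j$.

Equation (6) does not use (A3). For large $N$, it shows that the averaged denominators in (4) have positive limits, so both metrics converge almost surely as $T\to\infty$. As $N\to\infty$, uniformly in $\mathbf A$, $\mathcal S$, and $\mathcal S_o$,

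$$
\rho_\infty^{\mathrm{(DC)}}\to\frac{k}{k+m+2L_o},\qquad
\rho_\infty^{\mathrm{(DS)}}\to\frac{k}{k+m},\qquad
B\to\frac{k}{k+m-1}.
$$

These three values are strictly increasing if $L_o\ge1$. If $L_o=0$, the two metrics are identical for every $N$, and the last gap remains strict. There are finitely many pairs $(L,L_o)$ for a given $M$, so one $N_0$ serves for all of them. Recovery of $\mathcal S$ follows as in part 3) of Theorem 1.

## REFERENCES

[1] S. Park and R. W. Heath Jr., "Spatial channel covariance estimation for the hybrid MIMO architecture: A compressive sensing based approach," arXiv:1711.04207, 2017.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[3] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247, 2019.

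[4] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[5] S. Datta, S. Howard, and D. Cochran, "Geometry of the Welch bounds," arXiv:0909.0206, 2009.

[6] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 505–519, 2010.
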